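# Linear Queries Reach the Optimal Matroid Ratio for Non-monotone Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm, $\mathsf{MLA}$, for maximizing a non-negative submodular function on $n$ elements under a knapsack constraint. For every fixed $\epsilon>0$ it makes $O(n)$ value queries and has approximation factor $1/\alpha^*+\epsilon$. Here $\alpha^*$ is the best ratio achievable over partition matroids with subexponentially many queries, and known results give $1/\alpha^*\le 1+2/\sqrt3<2.155$. The best previous factor with linearly many queries was $4+\epsilon$, and no algorithm with polynomially many queries has a factor below $2.125$. The proof converts any matroid algorithm into a first-order inequality, whose error terms can be made small with a linear number of queries.

## 1 Introduction

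An instance of Submodular Maximization under a Knapsack constraint ($\mathsf{SMK}$) consists of a ground set $V$ of size $n$, a non-negative submodular function $f$, positive costs $c(e)$ and a budget $B$. The task is to maximize $f(S)$ subject to $c(S)\le B$. The function need not be monotone and is accessed through value queries. An algorithm has *ratio* $\alpha$, or *factor* $1/\alpha$, if it obtains an $\alpha$ fraction of the optimum.

Pham, Tran, Ha and Thai [1] gave the first constant factors with linearly many queries: $6+\epsilon$ deterministically and $4+\epsilon$ in expectation. Deterministic algorithms have since reached $4+\epsilon$ [2, 3]. With polynomially many queries, the factor $1+2/\sqrt3+\epsilon$ is now known [4]. That algorithm enumerates sets of expensive elements, so the exponent of $n$ grows with $1/\epsilon$. This leaves a natural question: *can the ratios known for polynomially many queries be kept when only $O(n)$ queries are allowed?*

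| Reference | Factor | Queries | Type |
|---|---|---|---|
| $\mathsf{DLA}$ [1] | $6+\epsilon$ | $O(n\log(1/\epsilon)/\epsilon)$ | Deterministic |
| $\mathsf{RLA}$ [1] | $4+\epsilon$ | $O(n\log(1/\epsilon)/\epsilon)$ | Randomized |
| Pham [2] | $5+\epsilon$ | $O(n\log(1/\epsilon)/\epsilon)$ | Deterministic |
| Liu and Zhang [3] | $4+\epsilon$ | $O(n\log^2(1/\epsilon)/\epsilon^2)$ | Deterministic |
| Aggarwal and Du [4] | $1+2/\sqrt3+\epsilon$ | $n^{\mathrm{poly}(1/\epsilon)}$ | Randomized |
| **$\mathsf{MLA}$ (this paper)** | $1/\alpha^*+\epsilon\le1+2/\sqrt3+\epsilon$ | $O_\epsilon(n)$ | Randomized |

*Table 1: Algorithms for non-monotone $\mathsf{SMK}$.*

**Our Contributions.** Call $\alpha\in(0,1]$ *attainable* if, for every fixed number of parts, some randomized algorithm with $2^{o(n)}$ queries has expected ratio $\alpha$ for non-negative submodular maximization over partition matroids. Let $\alpha^*$ be the supremum of the attainable ratios.

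**Theorem 1.** *For every $\epsilon\in(0,1)$ there are a constant $C(\epsilon)$ and a randomized algorithm for $\mathsf{SMK}$ that always makes at most $C(\epsilon)n$ queries and always returns a feasible set $S$. With probability at least $1-\epsilon$,*
$$f(S)\ge(\alpha^*-\epsilon)\,\mathsf{opt}.$$

Rescaling $\epsilon$ gives the expected factor $1/\alpha^*+\epsilon$. Three known results locate this guarantee.

- The ratio $2\sqrt3-3-\epsilon$ is achievable over any matroid with polynomially many queries [4, Corollary 6.4]. Hence $\alpha^*\ge2\sqrt3-3$, and **$\mathsf{SMK}$ has a $2.155$-approximation with $O(n)$ queries**.
- The ratio $\chi-\epsilon$ is achievable in the same sense, where $\chi$ is the optimal threshold for down-closed constraints [5, Theorem 32]. Hence $\mathsf{MLA}$ has ratio at least $\chi-\epsilon$.
- Polynomially many queries cannot beat the ratio $\beta_*\approx0.47044$, even with unit costs [6]. Hence our factor is within $1.4\%$ of the best possible with polynomially many queries.

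The result concerns query complexity only. The constant $C(\epsilon)$ is extremely large, and some constants built into the algorithm come from an existence argument, so we report no experiments. We do not improve the deterministic factor, and we do not prove that $\alpha^*$ is optimal for a single knapsack.

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 describes the algorithms and proves Theorem 1. Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Related Works

Among fast algorithms, Amanatidis et al. [7] obtained the factor $5.83+\epsilon$ and Han et al. [8] obtained $4+\epsilon$, both with nearly linearly many queries. The papers [1, 2, 3] removed the logarithmic dependence on $n$.

With polynomially many queries, the ratio rose from $0.401$ [9] to $4/9$ [6] and then to $2\sqrt3-3$ [4]. These results hold for matroids, and they reach knapsacks through the enumeration of Kulik, Shachnai and Tamir [10]. The closest works to ours are [4, 5, 6]. Each bounds a multiple of the optimum by the value of a feasible point plus a term linear in the optimal solution, and removes that term by online gradient ascent. Theorem 27 of [5] is such an inequality for the optimal threshold. Our Lemma 3 follows this scheme. Its new feature is a one-sided term for the part of the optimum that the algorithm never locates. Its proof extends Vondrák's symmetry-gap construction [11].

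We also borrow several other ideas:

- decreasing thresholds [12];
- guessing the gain of an optimal element and taking the cheapest element with that gain [13];
- local search on an auxiliary potential [14];
- a pool of elements that grows over stages [15];
- staged tests for biased coins [16];
- subgradient descent on the Lovász extension [17];
- accepting greedy offers at random [1, 7].

## 3 Preliminaries

As in [1], we assume $f(\emptyset)=0$ and $c(e)\le B$ for all $e$. We write $f(Y|X)=f(X\cup Y)-f(X)$ and fix an optimal set $O$ of value $\mathsf{opt}$. The algorithm $\mathsf{LA}$ of [1, Theorem 1] finds a feasible set of value at least $\mathsf{opt}/19$ with $O(n)$ queries. If that value is zero we return $\emptyset$. Otherwise we rescale $f$ so that
$$1/19\le\mathsf{opt}\le1 .$$

Throughout, $\alpha$ is a fixed attainable ratio. A *constant* depends only on $\alpha$ and the accuracy parameters. The letter $h$ denotes a non-negative submodular function, possibly with $h(\emptyset)>0$.

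**Lemma 1** ([18, Lemma 2.2]). *If a random set $A$ contains each element with probability at most $p$, then $\mathbb E\,h(A)\ge(1-p)h(\emptyset)$.*

We also apply this lemma to the functions $A\mapsto h(X\cup A)$ and $A\mapsto h(X\setminus A)$.

A set is *drawn from* $x\in[0,1]^V$ if it contains each $e$ independently with probability $x_e$. The multilinear extension $F(x)$ is the expected value of $h$ on such a set. A smooth function is *DR* if all its second partial derivatives are non-positive. A DR function is concave along non-negative directions. It remains DR after an affine substitution with non-negative linear part. The function $F$ is DR.

**Lemma 2** (pipage rounding [19]). *Let $Y\subseteq V$ carry positive weights $a(e)$. Without queries, the coordinates of $x$ in $Y$ can be randomly rounded to $\{0,1\}$ so that $F$ does not decrease in expectation and $\sum_{e\in Y}a(e)x_e$ grows by less than $\max_{e\in Y}a(e)$.*

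*Proof.* While two coordinates $e,e'\in Y$ are fractional, take a mean-zero step along $\mathbf 1_e/a(e)-\mathbf 1_{e'}/a(e')$ that makes one of them integral. The weighted sum is constant on this line, and $F$ is convex on it. Round the last fractional coordinate independently. ∎

**Guesses.** Our procedures make a bounded number of guesses, each from a list of bounded length. The correct guess is determined by the instance, a fixed target set and the run so far. All statements refer to runs with correct guesses until the end of Section 4.4, where the guesses are replaced by random choices.

## 4 Proposed Algorithms

The main subroutine, $\mathsf{POOL}$, maintains a pool of bounded total weight. It learns the part of the optimum inside the pool by gradient ascent, and it replaces the part outside the pool by greedily chosen substitutes. Section 4.1 shows that these two tasks suffice. Section 4.2 supplies two tools, and Section 4.3 presents $\mathsf{POOL}$. Its output may exceed the budget slightly, which $\mathsf{MLA}$ corrects in Section 4.4.

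### 4.1 The Comparison Inequality

Fix $m$ *levels* $q_j=(2j-1)/(2m)$, $1\le j\le m$. A *template* with parameters $(m,M,T)$ is a pair of smooth functions $G,G^+$ of $(u,v,t)\in[0,1]^m\times[0,1]^m\times[0,2T+1]$ such that:

- **(T1)** $G$ and $G^+$ are non-negative, DR and non-decreasing in $t$.
- **(T2)** $D=G^+-G$ takes values in $[0,M]$ and is non-increasing in every variable.
- **(T3)** $G(0)\le M$, and every first partial derivative of $G$ is at most $M$.

In our application, $u_j$ and $v_j$ control the optimal and non-optimal pool elements of level $j$. The variable $t$ is the amount of substitutes. Passing from $G$ to $G^+$ adds the optimal elements outside the pool. Define
$$\mathrm{val}=\max_{0\le z\le q}G(z,z,1),\qquad \mathrm{hid}=G^+(\mathbf 1,\mathbf 0,0),\qquad \Gamma_j=(1-q_j)\partial_{u_j}G-q_j\partial_{v_j}G .$$

**Lemma 3.** *For all $m,M\ge1$ and $\epsilon>0$ there are constants $T,K,\gamma_0>0$ and a random tuple*
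$$(\zeta,\tau,\lambda,\mu)\in[0,1]^m\times(0,2T+1]\times[-1,1]^m\times[0,1]$$
*such that every template with parameters $(m,M,T)$ and every $\gamma\in(0,\gamma_0]$ satisfy*
$$\alpha\cdot\mathrm{hid}\le\mathrm{val}+K(\mathcal E_{\rm in}+\mathcal E_{\rm out})+\epsilon ,\tag{1}$$
*where*
$$\mathcal E_{\rm in}=\mathbb E\sum_j\lambda_j\Gamma_j(\zeta,\zeta,\tau),\qquad
\mathcal E_{\rm out}=\mathbb E\left[\mu\left(D(\zeta,\zeta,\tau)-\frac{G(\zeta,\zeta,\tau)-G(\zeta,\zeta,(1-\gamma)\tau)}{\gamma\tau}\right)\right].$$

The proof is in Appendix A. It is the only place where the attainability of $\alpha$ is used.

### 4.2 $\mathsf{TEST}$ and $\mathsf{SCREEN}$ Algorithms

Substitutes are chosen by their expected gains. Estimating every gain with high confidence would cost a logarithmic factor. The following test pays for high confidence only on elements that pass.

**Lemma 4** ($\mathsf{TEST}$). *Let $\eta\in(0,1/2)$, $L\ge1$ and $\theta\in\mathbb R$. There is a test on independent samples in $[-1,1]$ with unknown mean $a$ such that:*

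1. *if $a\ge\theta+\eta$, it passes with probability at least $1-\eta$;*
2. *if $a\le\theta$, it passes with probability at most $\eta/L$;*
3. *its expected number of samples is $O_\eta(1+L\Pr[\text{pass}])$.*

Condition (T2) requires the optimal elements outside the pool to have a non-negative joint gain. The next procedure collects the elements that could violate this.

**Lemma 5** ($\mathsf{SCREEN}$). *Let $w$ be positive weights with $h(e|\emptyset)\le w(e)$. Let $M,\Lambda\ge1$ and $\eta\in(0,1)$ be constants, and let $U\subseteq V$ satisfy $h(U)\le M$. There is a procedure with $O(n)$ expected queries that returns a random set $A$ whose weight is at most a constant. There is also a set $Y\subseteq V\setminus U$, determined by the input, such that:*

1. *each element of $Y$ belongs to $A$ with probability at least $1/2$;*
2. *every $Z_0\subseteq V\setminus(U\cup Y)$ with $w(Z_0)\le\Lambda$ has a subset $Z$ with $w(Z_0\setminus Z)\le\eta$ and $h(Z|U)\ge-\eta$.*

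Both lemmas are proved in Appendix B.

### 4.3 $\mathsf{POOL}$ Algorithm

The input is a function $h$ on at most $n$ elements, costs $c$, an integer constant $\Lambda$ and weights $w$ with
$$h(\emptyset)\le1,\qquad h(e|\emptyset)\le w(e),\qquad 1/n\le w(e)\le\Lambda .\tag{2}$$
An element is *heavy* if $w(e)>1$ and *light* otherwise. We write $X_\ell$ for the light part of a set $X$. The algorithm competes with an unknown *target* $Q$ of weight at most $\Lambda$.

The algorithm runs $I$ stages. Each stage has its own constants $m,M,\eta,\gamma,J,\kappa,N$ and its own tuple from Lemma 3. They are fixed in Appendix C.

During a stage, $Q_0$ is the set of heavy target elements in the pool $W$. Each $e\in W_\ell$ has a level $j(e)$, and a subset $W'\subseteq W_\ell$ is in use. For $z\in[0,1]^m$, let $p(z)$ be the vector equal to $1$ on $Q_0$, to $z_{j(e)}$ on $W'$, and to $0$ elsewhere. The substitutes form a vector $y$. The set $U$ contains the pool and every substitute chosen in the stage.

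For $e\notin U$ define
$$\varphi(e)=\mathbb E[\mu\,h(e|S)],\qquad S\text{ drawn from }p(\zeta)+\tau y .$$
Two operations are used repeatedly.

- To *examine $e$ at threshold $\theta$*, first check whether $h(e|U)<-w(e)$. If so, add $e$ to $U$ and declare that it fails. Otherwise the samples $\mu h(e|S)/w(e)$ lie in $[-1,1]$, because $S\subseteq U$. Run $\mathsf{TEST}$ on them with threshold $\theta$, accuracy $\eta^2$ and $L=nw(e)$.
- To *accept* $e$, set $y_e=\gamma$ and add $e$ to $U$.

**Algorithm 1: $\mathsf{POOL}$**

Set $W=\emptyset$. Perform $I$ stages as follows, and then return a uniformly random one of the stages' candidates.

1. Guess $Q_0$ and the number $k$ of heavy elements $o_1,\dots,o_k$ of $Q\setminus W$. Guess $\ell_0=\lceil w(Q_\ell\cap W)\rceil+1$ and $\ell_1=\lceil w(Q_\ell\setminus W)\rceil$. Set $U=W$ and $x=0\in[0,1]^{W_\ell}$.
2. Perform $N$ rounds:
   - **(a)** Choose levels with $|x_e-q_{j(e)}|\le1/(2m)$. Set $W'=W_\ell$ and $y=0$.
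   - **(b)** Repeat $J$ times. Scan $W'$ once, deleting $e$ whenever $h(e\,|\,Q_0\cup(W'-e)\cup\operatorname{supp}y)<-\kappa w(e)$. Record $(W',y)$. Replace $y$ by $(1-\gamma)y$ and call $\mathsf{BUNDLE}$.
   - **(c)** Restore a uniformly random pair $(W',y)$ recorded in this round, keeping $U$. Draw the tuple, and draw $S$ from $p(\zeta)+\tau y$. Put $g_e=\lambda_{j(e)}h(e|S-e)/w(e)$ on $W'$ and $g_e=0$ elsewhere.
   - **(d)** Among the vectors $0\le z\le q$ whose entries are multiples of $\eta/M$, guess one maximizing $F(p(z)+y)$. Round $p(z)+y$ by Lemma 2, first on the light elements with weights $w$, and then on the substitutes of each $o_i$ with unit weights.
   - **(e)** Replace $x$ by the projection of $x+g/(\kappa\sqrt N)$ onto $\{x\in[0,1]^{W_\ell}:\sum_e w(e)x_e\le\ell_0\}$, using the inner product $\langle a,b\rangle_w=\sum_e w(e)a_eb_e$.
3. Take the set from step (d) of a uniformly random round as the candidate of this stage. Set $W=U\cup\mathsf{SCREEN}(U)$.

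**Algorithm 2: $\mathsf{BUNDLE}$**

1. For $i=1,\dots,k$:
   - Guess whether $o_i\in U$ or $\varphi(o_i)<\eta^2w(o_i)$. If so, skip $i$.
   - Guess the largest multiple $\nu$ of $\eta$ with $\nu\le\varphi(o_i)-\eta^2w(o_i)$.
   - Examine the heavy elements $e\notin U$ in non-decreasing order of cost, at threshold $\nu/w(e)$, until one passes.
   - If one passes, guess whether its cost is at most $c(o_i)$. If so, accept it as a substitute of $o_i$.
2. For $\theta=1-\eta,1-2\eta,\dots,0$, examine the light elements outside $U$ at threshold $\theta$ and accept those that pass. Stop as soon as the light weight accepted in this call is at least $\ell_1$.

Let $\mathrm{gain}$ be the sum of $\varphi(e)$ over the elements accepted in one call, each evaluated just before its acceptance.

**Lemma 6.** *A call of $\mathsf{BUNDLE}$ makes $O(n)$ expected queries. At its end,*
$$\mathrm{gain}\ge\sum_{o\in Q\setminus U}\max\{\varphi(o),0\}-\mathrm{err},$$
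*where $\mathrm{err}\ge0$ has expectation $O_\Lambda(\eta)$ given the history before the call.*

**Theorem 2.** *For every $\epsilon>0$ the constants can be chosen so that $\mathsf{POOL}$ makes $O(n)$ expected queries and returns a set $X$ such that:*

1. *the heavy elements of $X$ map injectively to heavy elements of $Q$ of no smaller cost;*
2. *$w(X_\ell)\le w(Q_\ell)+6$;*
3. *$\mathbb E\,h(X)\ge\alpha h(Q)-\epsilon$.*

The proofs are in Appendix C.

### 4.4 $\mathsf{MLA}$ Algorithm

We now present the **M**atroid-ratio **L**inear-query **A**pproximation algorithm. Fix an integer $k\ge2$.

We first create slack in the optimum. List $O$ by non-increasing cost and split it into $k$ classes by position modulo $k$. By Lemma 1, deleting one of the classes leaves a set $O'$ with $f(O')\ge(1-1/k)\mathsf{opt}$. Let $\sigma$ be the cost of that class. Let $H$ be the part of $O'$ in the first $k$ positions, and let $L=O'\setminus H$. Charging each element of $L$ to the nearest deleted element before it gives
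$$|H|\le k,\qquad c(L)\le k\sigma,\qquad c(H)+c(L)+\sigma\le B.\tag{3}$$

**Lemma 7.** *Let $\rho\in(0,1)$ be a constant, and let $b>0$ satisfy $c(L)\le b\le B$. There is a procedure with $O(n)$ expected queries that either aborts or returns disjoint sets $R,S$ with*
$$c(R)\le c(H),\qquad c(S)\le c(L)+\rho b .$$
*With probability at least a positive constant, it returns sets with $f(R\cup S)\ge\alpha\,\mathsf{opt}-5/k$.*

*Proof.* Put $a=(6k^2+k+8)/\rho$ and $w_0(e)=a\min\{c(e)/b,1\}$. Start with $S_0=\emptyset$ and scan $V$. At element $e$, set
$$w(e)=\max\{w_0(e),f(e|S_0)\}+1/n.$$
If $f(e|S_0)>w_0(e)$, call $e$ an *offer* and add it to $S_0$ with probability $1/k$.

An offer has $w_0(e)<f(e)\le1$, so it costs at most $b/a$. Inductively, $S_0$ costs at most $2b/a\le B$ after each addition. Then $a\,c(S_0)/b\le f(S_0)\le1$, which restores the bound $c(S_0)\le b/a$.

The total gain of all offers has expectation $k\,\mathbb Ef(S_0)\le k$. Abort if it exceeds $6k^2$, which has probability at most $1/(6k)$. Lemma 1 gives $\mathbb Ef(O'\cup S_0)\ge f(O')-1/k$, and $f(O'\cup S_0)\le f(O')+1$ always holds. Hence $f(O'\cup S_0)\ge f(O')-2/k$ with probability at least $1/(3k)$. With probability at least $1/(6k)$, this holds and we do not abort.

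Run $\mathsf{POOL}$ on $V\setminus S_0$ with $h(X)=f(X\cup S_0)$, target $Q=O'\setminus S_0$ and accuracy $1/k$. Both (2) and $w(Q)\le\Lambda$ hold for $\Lambda=\lceil a(k+1)+6k^2+1\rceil$. Let $R$ consist of the heavy elements of the output $X$ that map into $H$, and let $S=(X\setminus R)\cup S_0$. Then $c(R)\le c(H)$.

A light element satisfies $c(e)=(b/a)w_0(e)\le b/a$. Therefore
$$c(X_\ell)\le(b/a)\big(w(Q_\ell)+6\big)\le c(Q_\ell)+(b/a)(6k^2+7).$$
The light elements of $H\cap Q$ cost at most $kb/a$ in total. Adding $S_0$ and the heavy elements that map into $L$ gives $c(S)\le c(L)+\rho b$.

Finally, $h(X)\le1+w(X)$ is bounded by a constant. So Theorem 2 implies $h(X)\ge\alpha h(Q)-2/k$ with constant probability. The three losses $1/k$, $2/k$ and $2/k$ add up to $5/k$. ∎

The slack $\sigma$ is unknown and may be arbitrarily small compared with $B$. We therefore cannot simply choose $b$ with $\rho b\le\sigma$. The next algorithm needs only $k^2$ values of $b$.

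**Algorithm 3: one trial of $\mathsf{MLA}$**

1. Set $\rho=1/((k+1)k^2)$. Guess whether $L=\emptyset$. If so, apply Lemma 7 with $b=\min_ec(e)$ and return $R\cup S$.
2. Set $b_1=B$. For $i=1,\dots,k^2$, obtain $(R_i,S_i)$ from Lemma 7 with $b=b_i$, and set $b_{i+1}=\min\{b_i,B-c(R_i)\}$.
3. Put $A_i=S_i\setminus\bigcup_{j>i}S_j$. Return the best feasible set among all $R_i\cup S_i$ and all
$$R_i\cup(S_i\setminus A_i)\cup\bigcup_{j\in\mathcal J}A_j,\qquad\mathcal J\subseteq\{i+1,\dots,k^2\}.\tag{4}$$

**Proof of Theorem 1.** Suppose that all guesses are correct and that every call of Lemma 7 meets its value bound. Given correct guesses, this has probability at least a constant $p_0>0$.

If $L=\emptyset$, then $c(S)\le\rho b<\min_ec(e)$. So $S=\emptyset$ and the output is feasible. Otherwise, $c(R_i)\le c(H)$ and (3) give $b_i\ge c(L)>0$, so every call is valid. If $\rho b_i\le\sigma$ for some $i$, then $R_i\cup S_i$ is feasible by (3).

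In the remaining case, every $i$ satisfies
$$c(S_i)\le k\sigma+\rho b_i\le b_i/k^2 .$$
Thus $\bigcup_jS_j$ is feasible, and $\bigcup_{j>i}S_j$ costs at most $b_{i+1}\le B-c(R_i)$. Every set in (4) is contained in $R_i\cup\bigcup_{j>i}S_j$ and is therefore feasible.

The sets $A_j$ are disjoint. Select each of them independently with probability $1/k$, and let $Y_i$ be the union of the selected sets with index greater than $i$. Telescoping gives
$$\frac1k\sum_i\mathbb Ef(A_i|Y_i)=\mathbb Ef(Y_0)\le1 .$$
So $\mathbb Ef(A_i|Y_i)\le1/k$ for some $i$. For this $i$, submodularity and Lemma 1 give
$$\begin{aligned}\mathbb Ef\big(R_i\cup(S_i\setminus A_i)\cup Y_i\big)&\ge\mathbb Ef(R_i\cup S_i\cup Y_i)-\mathbb Ef(A_i|Y_i)\\&\ge(1-1/k)f(R_i\cup S_i)-1/k .\end{aligned}$$
In every case, the trial returns a feasible set of value at least $\alpha\,\mathsf{opt}-7/k\ge(\alpha-133/k)\mathsf{opt}$.

With correct guesses, a trial makes at most $C_0n$ expected queries for a constant $C_0$. Stop it after $2C_0n/p_0$ queries, or when an instruction cannot be carried out. By Markov's inequality it still succeeds with probability at least $p_0/2$.

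Now make every guess uniformly at random. The number of guesses and their lists are bounded, so the success probability remains a positive constant. Repeat the trial a constant number of times and return the best feasible set found, or $\emptyset$ if there is none. Choosing an attainable $\alpha\ge\alpha^*-\epsilon/2$ and $k\ge266/\epsilon$ completes the proof. ∎

## 5 Conclusions

Every ratio achievable over partition matroids with subexponentially many queries is achievable for $\mathsf{SMK}$, up to $\epsilon$, with linearly many. This lowers the linear-query factor from $4+\epsilon$ to below $2.155$. It remains open whether the same guarantee can be obtained deterministically, and whether $C(\epsilon)$ can be made polynomial in $1/\epsilon$.

## References

[1] C. V. Pham, T. D. Tran, D. T. K. Ha, M. T. Thai. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. IJCAI 2023; arXiv:2305.10292.

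[2] C. V. Pham. Enhanced deterministic approximation algorithm for non-monotone submodular maximization under knapsack constraint with linear query complexity. J. Comb. Optim., 2025.

[3] Z. Liu, Z. Zhang. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679.

[4] V. Aggarwal, D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

[5] The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[6] V. Aggarwal, Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

[7] G. Amanatidis, F. Fusco, P. Lazos, S. Leonardi, R. Reiffenhäuser. Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. NeurIPS 2020.

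[8] K. Han et al. Approximation algorithms for submodular data summarization with a knapsack constraint. POMACS, 2021.

[9] N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC 2024.

[10] A. Kulik, H. Shachnai, T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. Math. Oper. Res., 2013.

[11] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

[12] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.

[13] A. Ene, H. L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. ICALP 2019.

[14] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.

[15] R. Barbosa, A. Ene, H. L. Nguyen, J. Ward. A new framework for distributed submodular maximization. FOCS 2016.

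[16] O. Grossman, D. Moshkovitz. Amplification and derandomization without slowdown. FOCS 2016.

[17] E. Hazan, S. Kale. Online submodular minimization. JMLR, 2012.

[18] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.

[19] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.

# Appendix

## A Proof of the Comparison Inequality

We choose, in this order, a small $\delta>0$, a large $T\ge2$ and a small $\theta>0$. Put $r_0=\theta e^{-1/\theta}$.

Let $\xi$ have a fixed smooth density supported in $[1/2,1]$, and define the random map
$$\pi_\xi(u,v,t)=\big((1-\delta)u+\delta\xi\mathbf 1,\ (1-\delta)v+\delta\xi\mathbf 1,\ t+\delta\xi(1+t)\big).$$
For $t\le T$ put $\bar G=\mathbb E\,G\circ\pi_\xi$, and define $\bar G^+$ and $\bar D$ in the same way. These functions still satisfy (T1) and (T2).

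Differentiate $D\circ\pi_\xi$ in $\xi$ and integrate by parts against the density. All first derivatives of $D$ have the same sign and $0\le D\le M$, so
$$|\partial_{u_j}\bar D|,\ |\partial_{v_j}\bar D|\le C_0,\qquad|\partial_t\bar D|\le\frac{C_0}{1+t}.\tag{5}$$
Here $C_0$ depends on $M$ and $\delta$, but not on $T$.

Similarly, all second derivatives of $G$ have the same sign and $0\le G\le(2m+2T+2)M$. Two integrations by parts therefore bound $\mathbb E|(\partial^2G)\circ\pi_\xi|$, for every second derivative, uniformly over templates.

At a diagonal point $a=(z,z,t)$ with $t\le T$, the *tests* are the linear functionals
$$\pm\mathbb E\,\Gamma_j(\pi_\xi a)\qquad\text{and}\qquad\mathbb E\,(D-\partial_tG)(\pi_\xi a).$$
By the bounds above, they are Lipschitz in $a$, uniformly over templates.

**Lemma 8.** *For suitable $\delta,T,\theta$, every template whose tests are all at most $r_0$ satisfies $\alpha\cdot\mathrm{hid}\le\mathrm{val}+\epsilon/2$.*

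*Proof.* We turn the template into a hard partition-matroid instance. Write
$$x=(u,v),\qquad z_j=q_ju_j+(1-q_j)v_j,\qquad d=u-v,\qquad R=t+\sum_jz_j .$$
In Steps 1 and 2, implicit constants depend only on $m,M,\delta,T$ unless stated otherwise.

*Step 1: remove the dependence on $d$ near the diagonal.* Let $H(x,t)=\bar G(x,t)-\bar G(z,z,t)$. On the diagonal, $H=\partial_tH=0$ and
$$\partial_{u_j}H=-\partial_{v_j}H=(1-\delta)\,\mathbb E\,\Gamma_j\circ\pi_\xi .$$
The Hessian of $H$ is bounded. Hence $|\nabla H|=O(r_0+|d|)$ and $|H|=O(|d|(r_0+|d|))$.

Fix a smooth $\psi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\psi=\psi_0(\theta\ln(|d|/r_0))$. Then $\psi=1$ for $|d|\le r_0$ and $\psi=0$ for $|d|\ge\theta$. In between, its first and second derivatives are $O(\theta/|d|)$ and $O(\theta/|d|^2)$.

It follows that $\psi H$ and its gradient are $O(\theta)$. Moreover,
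$$\bar G-\psi H=(1-\psi)\bar G+\psi\,\bar G(z,z,t)$$
is non-negative and non-decreasing in $t$. Its Hessian is within $O(\theta)$ of a convex combination of two entrywise non-positive matrices. Define
$$G_1=\bar G-\psi H+\theta'(2-2e^{-R}),\qquad G_1^+=\bar G^++\theta'(2-e^{-R}),$$
so that $D_1=G_1^+-G_1=\bar D+\psi H+\theta'e^{-R}$.

Every variable has coefficient at least $1/(2m)$ in $R$, and $R\le T+m$. So a suitable $\theta'=O(\theta)$ makes $G_1,G_1^+$ satisfy (T1), and makes $D_1$ non-negative and non-increasing. For small $\theta$, we have $D_1\le M+1$, and (5) holds for $D_1$ with $C_0+1$.

Where $|d|\le r_0$, the function $G_1$ depends only on $(z,t)$. In this region the last test and $\partial_t\bar G\ge\mathbb E(\partial_tG)\circ\pi_\xi$ give
$$D_1\le\partial_tG_1+O(\theta).\tag{6}$$

*Step 2: make large values of $t$ uninformative.* Let $r(t)=r_1(t/T)$, where $r_1$ is a fixed smooth non-increasing function with $r_1(0)=1$ and $r_1=0$ on $[1/2,\infty)$. Let $\beta$ be smooth and non-increasing, equal to $1+\ln(T/(1+t))$ on $[0,T/2]$ and to $0$ on $[T,\infty)$. For a constant $C\ge2$ and all $t\ge0$, define
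$$A=\frac CT\Big(1+\sum_j(1-z_j)\Big)\int_0^t\beta,\qquad
P=G_1(x,0)+\int_0^tr\,\partial_tG_1+A,\qquad E=rD_1 .$$

Integration by parts gives
$$P=rG_1-\int_0^tr'G_1+A,\qquad P+E=rG_1^+-\int_0^tr'G_1+A .$$
Both functions are therefore non-negative and DR in $x$. The derivative $\partial_tP=r\partial_tG_1+\partial_tA$ is non-negative and non-increasing in every variable, so $P$ is DR.

Next,
$$\partial_t(P+E)=r\partial_tG_1^++r'D_1+\partial_tA .$$
The first term is non-increasing in every variable. The second vanishes for $t\ge T/2$. For $t\le T/2$, (5) shows that its $x$-derivatives are $O(1/T)$ and its $t$-derivative is $O(1/(T(1+t)))$, with constants independent of $T$. The corresponding derivatives of $\partial_tA$ are at most $-C/(2mT)$ and $-C/(T(1+t))$. Thus $P+E$ is DR for a choice of $C$ that does not depend on $T$.

The function $P$ is constant in $t$ for $t\ge T$. It depends only on $(z,t)$ where $|d|\le r_0$. By (6), for small $\theta$,
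$$E-\partial_tP\le-1/T\qquad\text{whenever }|d|\le r_0\text{ and }t\le T/2.\tag{7}$$

*Step 3: add a hidden variable $s\in[0,1]$.* The aim is to make a small amount of $s$ act exactly like the same amount of $t$.

By mollifying $\max\{y+1/(2T),0\}$, choose a smooth function $\omega\ge0$ with $0\le\omega'\le1$, with $\omega(y)\ge y+1/(2T)$, and with $\omega(y)=0$ for $y\le-1/T$. Put $\Omega=\omega(E-\partial_tP)$ for $t\le T/2$, and $\Omega=0$ for larger $t$. This function is smooth because $E-\partial_tP\le-2/T$ at $t=T/2$. By (7), it vanishes where $|d|\le r_0$.

Let $\sigma$ be smooth, concave and non-decreasing, with $\sigma(s)=s$ on $[0,s_0]$ and $\sigma\le2s_0$. The small number $s_0$, and the implicit constants in this step, may depend on the template. Define
$$G_2(x,t,s)=P(x,t+\sigma(s))+\sigma(s)\Omega(x,t)+(s-\sigma(s))E(x,t)\ \ge0 .$$

For $t\ge T/2$ this equals $P(x,t+\sigma(s))$, which is DR because $\partial_tP\ge0$. For $t\le T/2$ we check the three kinds of second derivatives.

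- The Hessian in $(x,t)$ is within $O(s_0)$ of that of the DR function $(1-s)P+s(P+E)$.
- The $(x,t)$-gradient of $\partial_sG_2$ is within $O(s_0)$ of
$$\sigma'\big((1-\omega')\nabla\partial_tP+\omega'\nabla E\big)+(1-\sigma')\nabla E\le0 .$$
- We have
$$\partial_s^2G_2=\sigma''\big(\partial_tP(x,t+\sigma)+\Omega-E\big)+(\sigma')^2\partial_t^2P(x,t+\sigma)\le0,$$
because the bracket is at least $1/(2T)-O(s_0)>0$.

Hence $\hat G=G_2+C's_0(1-e^{-R-s})$ is DR for a suitable $C'$ independent of $s_0$.

Put $\hat g(z,y)=\hat G(z,z,y,0)$. By construction,
$$\hat G(x,t,s)=\hat g(z,t+s)\quad\text{if }|d|\le r_0\text{ and either }s\le s_0\text{ or }t\ge T.\tag{8}$$

Concavity and non-negativity, applied first in $u$ and then in $v$, give $\bar G^+(\mathbf 1,\mathbf 0,0)\ge(1-\delta)^2\mathrm{hid}$. Thus
$$\hat G(\mathbf 1,\mathbf 0,0,1)\ge(1-\delta)^2\mathrm{hid}-O(s_0).\tag{9}$$
For $z\le q$ and $y\le1$, (T3) and the definitions give
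$$\hat g(z,y)\le\mathrm{val}+(2m+2)M\delta+\frac{C(m+1)(1+\ln T)}T+O(\theta)+O(s_0).\tag{10}$$

*Step 4: the matroid instance.* Let $N$ be a large multiple of $2m$. For $1\le j\le m$, part $j$ has $N$ elements and capacity $q_jN$. Part $0$ has $\lceil2(T+1)/s_0\rceil N$ elements and capacity $N$. In each part, mark a uniformly random subset whose size equals the capacity.

For a set $X$, let $u_j$ and $v_j$ be the fractions of the marked and unmarked elements of part $j$ that lie in $X$. Let $sN$ and $tN$ be the numbers of marked and unmarked elements of part $0$ in $X$. Then $X\mapsto\hat G(u,v,t,s)$ is non-negative and submodular. The marked set is independent, and its value satisfies (9).

For a fixed $X$, the quantities $z$ and $t+s$ do not depend on the marking. By Hoeffding's inequality for sampling without replacement, $|d|\le r_0$ with probability $1-e^{-\Omega(N)}$. If $t+s\ge T+1$, then $t\ge T$. Otherwise $\mathbb Es\le s_0/2$, so $s\le s_0$ with probability $1-e^{-\Omega(N)}$. Hence (8) applies to $X$ except with exponentially small probability.

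Run the algorithm that attains $\alpha$ against the oracle $\hat g(z,t+s)$, which ignores the marking. It makes $2^{o(N)}$ queries. By a union bound, with probability $1-o(1)$ all its queries and its output have the same values under the true function. Its expected value is therefore at most the bound (10) plus $o(1)$.

Let $N\to\infty$ and then $s_0\to0$. This gives
$$\alpha(1-\delta)^2\mathrm{hid}\le\mathrm{val}+(2m+2)M\delta+\frac{C(m+1)(1+\ln T)}T+O(\theta).$$
Since $\mathrm{hid}\le(m+2)M$, choosing $\delta$, then $T$, then $\theta$ proves the lemma. ∎

**Proof of Lemma 3.** By the uniform Lipschitz bound, there are finitely many tests $L_1,\dots,L_k$ such that, if each is at most $r_0/2$, then every test is at most $r_0$. Put $L_0=0$.

The templates form a convex set. On it, $\Psi=\mathrm{val}-\alpha\cdot\mathrm{hid}$ is convex and at least $-(m+2)M$. With $K=2(m+2)M/r_0$, Lemma 8 shows that every template satisfies
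$$\max_{0\le i\le k}(\Psi+KL_i)\ge-\epsilon/2 .$$

The vectors that dominate $(\Psi+KL_i)_i$ for some template form a convex set. This set is disjoint from $(-\infty,-\epsilon/2)^{k+1}$. A separating hyperplane gives a probability distribution on $i$ such that $\Psi+K\,\mathbb E_iL_i\ge-\epsilon/2$ for every template.

Draw $i$ and $\xi$, and let $(\zeta,\zeta,\tau)=\pi_\xi a_i$. Here $a_i$ is the point of test $i$, and $a_0$ is any diagonal point. For a test of $\pm\Gamma_j$, let $\lambda$ be the corresponding signed unit vector and $\mu=0$. For a test of $D-\partial_tG$, let $\lambda=0$ and $\mu=1$. For $i=0$, let both vanish.

This proves (1) with error $\epsilon/2$, but with $\partial_tG$ in place of the difference quotient. For $\gamma\le\delta/4$, the DR property bounds that quotient by
$$\partial_tG(\zeta,\zeta,(1-\gamma)\tau)\le\partial_tG(\pi_{\xi-2\gamma/\delta}\,a_i).$$
The laws of $\xi$ and $\xi-2\gamma/\delta$ differ by $O(\gamma/\delta)$ in total variation, and $0\le\partial_tG\le M$. The replacement therefore costs $O(KM\gamma/\delta)$. This is at most $\epsilon/2$ for small $\gamma_0$. ∎

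## B Proofs of $\mathsf{TEST}$ and $\mathsf{SCREEN}$ Algorithms

**Proof of Lemma 4.** Let $J$ be the least integer with $16^J\ge L$, and put $\eta_j=\eta2^{-j-1}$. In phase $j=0,\dots,J$, take $m_016^j$ fresh samples and fail if their average is below $\theta+\eta_j$. Pass if no phase fails.

By Hoeffding's inequality, a deviation of $\eta_j/2$ in a given direction has probability at most $\beta_j=\exp(-m_0\eta^24^j/32)$. Choose $m_0=O_\eta(1)$ so that $\beta_j\le\eta32^{-j}/2$ for all $j$. A union bound gives the first claim, and phase $J$ gives the second.

Let $j^*$ be the least $j$ with $a\ge\theta+2\eta_j$, or $\infty$ if there is none. For $2\le j<j^*$ we have $a<\theta+\eta_{j-2}/2$. So phase $j$ is reached with probability at most $\beta_{j-2}$, and the phases before $j^*$ use $O(m_0)$ expected samples.

A run that reaches phase $j^*$ passes with probability at least $1/2$. Hence the later phases, which use $O(m_0L)$ samples, are reached with probability at most $2\Pr[\text{pass}]$. ∎

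**Proof of Lemma 5.** Put $g(X)=h(U\cup X)$, $\kappa=(M+\Lambda)/\eta$ and $p=\eta/(3\Lambda)$. Call $Z$ *regular* if $g(e|Z-e)\ge-\kappa w(e)$ for all $e\in Z$.

Starting from $Z_0$, delete violating elements one at a time. Each deletion raises $g$ by more than $\kappa w(e)$, while $0\le g\le M+\Lambda$ on subsets of $Z_0$. We thus obtain a regular $Z$ with $w(Z_0\setminus Z)\le\eta$.

*One shrinking step.* Let $A\subseteq V\setminus U$ contain a *frozen* subset $A^0$. Call its other elements *active*, and give each an accuracy $a_e>0$. Put $n_e=4\kappa^2/a_e^2$, and start with $y_e=0$ for active $e$.

Perform $N\ge\max_en_e$ iterations. In each, order $A$ with the frozen elements first and the active elements by non-increasing $y_e$. Let $d_e$ be the gain of $e$ under $g$ with respect to its predecessors, and put
$$\hat d_e=\max\{d_e/w(e),-\kappa\}+p,\qquad\text{so that }|\hat d_e|\le2\kappa .$$
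Select each active $e$ independently with probability $n_e/N$. For the selected elements only, query $d_e$ and replace $y_e$ by the projection of $y_e-a_e\hat d_e/(4\kappa^2)$ onto $[0,1]$. The whole step makes $2\sum_en_e$ expected queries.

Expanding $(y_e-y^*)^2$ and telescoping shows that, at a uniformly random iteration,
$$\mathbb E[\hat d_e(y_e-y^*)]\le a_e\qquad(y^*\in\{0,1\}).\tag{11}$$
Take $y$ from that iteration and a uniform $\vartheta\in[0,1]$. Output $A'=A^0\cup\{e:y_e>\vartheta\}$, which is a prefix of the order.

Because $A'$ is a prefix,
$$\sum_{e\in A'\setminus A^0}w(e)\hat d_e\ge-g(A^0)+p\,w(A'\setminus A^0).$$
Using (11) with $y^*=0$ and $g(A^0)\le M+w(A^0)$, we obtain
$$p\,\mathbb Ew(A')\le M+2w(A^0)+\sum_{e\text{ active}}a_ew(e).\tag{12}$$

Let $Z$ be regular. The gain of $e\in Z\cap A$ with respect to its predecessors in $Z$ is at least $\max\{d_e,-\kappa w(e)\}=w(e)(\hat d_e-p)$. Using (11) with $y^*=1$, we obtain
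$$g(Z\cap A)-\mathbb Eg(Z\cap A')\ge-\sum_{e\in Z\text{ active}}a_ew(e)-p\,\mathbb Ew\big(Z\cap(A\setminus A')\big).\tag{13}$$

*The schedule.* Let $A_0=V\setminus U$ and $F_i=2^{-i}w(A_0)$. Sort $A_0$ by non-decreasing weight, and let $P(e)$ be the total weight up to and including $e$.

While $F_i>8M/p$, obtain $A_{i+1}$ from $A_i$ by a shrinking step. Freeze $e$ if $P(e)\le pF_i/16$, and otherwise use
$$a_e=\frac p8\left(\frac{pF_i}{16P(e)}\right)^{1/4}.$$
The frozen weight is at most $pF_i/16$, and $a_e\le p/8$. So (12) gives $\mathbb Ew(A_i)\le F_i$ by induction, and the final set $A_*$ has expected weight at most $8M/p$.

The accuracies of one element sum to at most $(p/8)/(1-2^{-1/4})\le p$. Summing (13) over the steps gives, for every regular $Z$ of weight at most $\Lambda$,
$$g(Z)\ge\mathbb Eg(Z\cap A_*)-2p\Lambda.\tag{14}$$

*Queries.* For $j\in\mathbb Z$, let $V_j=\{e:2^{j-1}<P(e)\le2^j\}$. If $V_j$ is non-empty, let $\omega_j$ be its least weight. Its elements are active only when $F_i<2^{j+4}/p$, and then $n_e=O((2^j/F_i)^{1/2})$. Since $\mathbb E|A_i\cap V_j|\le F_i/\omega_j$, a geometric sum bounds their expected queries by $O(2^j/\omega_j)$.

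The first element of $V_j$ and the elements of $V_{j-1}$ together weigh more than $2^{j-2}$, and each weighs at most $\omega_j$. Thus $2^j/\omega_j\le4(|V_{j-1}|+1)$. Summing over the non-empty classes gives $O(n)$ expected queries.

*The output.* Put $\beta=\eta/(6M)$. Call a run *good* if $w(A_*)\le8M/(p\beta)$, which fails with probability at most $\beta$. Let $Y$ consist of the elements $e$ with $\Pr[\text{good and }e\in A_*]\ge\beta$. Return the union of the good outputs of $\lceil1/\beta\rceil$ independent runs. This union has bounded weight, and it contains each element of $Y$ with probability at least $1/2$.

An element outside $Y$ lies in $A_*$ with probability at most $2\beta$. If $Z$ avoids $Y$, then (14) and Lemma 1 give
$$g(Z)\ge(1-2\beta)g(\emptyset)-2p\Lambda\ge g(\emptyset)-\eta .\qquad∎$$

## C Proofs of $\mathsf{POOL}$ Algorithm

By (2), we have $h(X)\le1+w(X)$, and deleting elements of total weight $a$ lowers $h$ by at most $a$.

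One call of $\mathsf{BUNDLE}$ accepts at most one substitute for each $o_i$, and light weight at most $\ell_1+1$. Its total accepted weight is therefore at most $\Lambda'=\Lambda^2+\Lambda+1$. The vector $y$ is a combination of these bundles with non-negative coefficients of sum at most one. Hence $\sum_ew(e)y_e\le\Lambda'$. Also $y_e\le\gamma$, because no element is accepted twice. We take $1/\eta$ to be an integer.

**Proof of Lemma 6.** A call makes at most $\Lambda+1/\eta$ scans. In each scan, the elements that pass weigh at most $\Lambda+1$. Lemma 4 with $L=nw(e)$ then gives $O(n)$ expected queries.

A *mistake* is a use of $\mathsf{TEST}$ in which $e$ passes although $\varphi(e)\le\theta w(e)$, or $e\in Q$ fails although $\varphi(e)\ge(\theta+\eta^2)w(e)$. By Lemma 4, the mistakes of one scan have expected weight at most $\eta^2(1+\Lambda)$. Their total weight $\Xi$ in the call therefore has expectation $O_\Lambda(\eta)$. During the call $y$ only grows, so $\varphi$ only decreases.

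Consider an index $i$ whose scan has no mistake. Any substitute accepted for it has gain at least $\nu\ge0$. Suppose that $o_i\notin U$ at the end of the call. If $i$ was skipped, then $\varphi(o_i)<\eta^2\Lambda$. Otherwise $o_i$ would have passed if reached, so an earlier element passed and was accepted. Its gain is at least $\varphi(o_i)-\eta-\eta^2\Lambda$.

A heavy scan with a mistake has a deficit of at most $2\Lambda$, and it contributes at least $1$ to $\Xi$.

For the light elements we may assume $\ell_1>0$. Let $\theta$ be the last threshold used. A light $o\in Q\setminus U$ either failed at threshold $\theta+\eta$, or $\theta+\eta=1$. Unless a mistake occurred on $o$, it ends with $\varphi(o)\le(\theta+2\eta)w(o)$. So the light terms of the sum in the lemma total at most $(\theta+2\eta)\ell_1+\Xi$.

On the other hand, either $\theta=0$ or the accepted light weight is at least $\ell_1$. The light gain is thus at least $\theta\ell_1-2\Xi$. The lemma follows with $\mathrm{err}=O_\Lambda(\eta+\Xi)$. ∎

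**Proof of Theorem 2.** Consider a stage that starts with $w(W)\le M_0$ for a constant $M_0$, and condition on the earlier stages. Choose the following in order:

1. a large integer $m\ge\max\{2,M_0\}$, and $M=M_0+\Lambda'+1$;
2. $T,K,\gamma_0$ and the tuple from Lemma 3, with error $\epsilon/4$;
3. a small $\eta$, and then a small $\gamma\le\gamma_0$;
4. a large $J$, then $\kappa=J(1+M_0+J\Lambda')/\eta$, and then a large $N$.

*Queries and the next pool.* The substitutes of the stage weigh at most $NJ\Lambda'$. Every other addition to $U$ lowers $h(U)$ by more than its weight. Since $h\ge0$, these other additions weigh at most $1+M_0+NJ\Lambda'$. So $w(U)$ and $h(U)$ are bounded by constants. We run $\mathsf{SCREEN}$ with this bound, $\Lambda$ and $\eta$, and the next pool again has bounded weight. By Lemmas 5 and 6, the stage makes $O(n)$ expected queries.

*Claims 1 and 2.* The substitutes of $o_i$ have total $y$-mass at most one, so rounding keeps at most one of them. The other heavy output elements form $Q_0$. This proves claim 1.

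Before rounding, $p(z)$ has light weight at most $\ell_0+M_0/(2m)\le\ell_0+1$, and $y$ has light weight at most $\ell_1+1$. Rounding adds less than one. Since $\ell_0+\ell_1\le w(Q_\ell)+3$, claim 2 follows.

*The template of a round.* From now on, $U$ denotes the set passed to $\mathsf{SCREEN}$. Let $Y$ be given by Lemma 5, and let $Z$ be the subset that the lemma provides for $Z_0=Q\setminus(U\cup Y)$. Put $X^*=(U\setminus W)\cup Y$.

On $W_\ell$, let $o'_e=1-1/m$ for $e\in Q$, and $o'_e=1/m$ otherwise. Then $\sum_ew(e)o'_e\le\ell_0$. In a given round, put
$$\hat o_e=o'_e-x_e+q_{j(e)} .$$
This number lies in $[0,1]$ and is within $2/m$ of the indicator of $e\in Q$.

For the restored pair $(W',y)$, let $\Pi(u,v,t)$ be the vector equal to $1$ on $Q_0$, to $\hat o_eu_{j(e)}+(1-\hat o_e)v_{j(e)}$ on $W'$, and to $ty_e$ elsewhere. Define
$$G=F(\Pi)+\eta t,\qquad G^+=F(\Pi+\mathbf 1_Z)+\eta t+\eta .$$

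Both functions are non-negative and DR. The functions $F(\Pi)$ and $F(\Pi+\mathbf 1_Z)$ are concave and non-negative for $t\in[0,1/\gamma]$. On $[0,2T+1]$ they are bounded independently of $\gamma$. Their slopes there are therefore at least $-\eta$ for small $\gamma$, which gives (T1).

Since $\Pi$ is supported in $U$, the gain of $Z$ lies between $h(Z|U)\ge-\eta$ and $\Lambda$. This gives (T2), and (T3) follows from (2). Thus (1) holds in every round of every run. We bound its terms in turn.

*The term $\mathrm{hid}$.* Each deletion in step (b) raises $h(Q_0\cup W'\cup\operatorname{supp}y)$ by more than $\kappa w(e)$. This value lies in $[0,1+M_0+J\Lambda']$. The $J$ scans of a round therefore delete weight at most $\eta$.

Hence $Q_0\cup(Q\cap W')\cup Z$ is obtained from $Q\setminus X^*$ by deleting weight at most $2\eta$. Applying Lemma 1 once for removals and once for additions gives
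$$\mathrm{hid}\ge(1-2/m)^2\big(h(Q\setminus X^*)-2\eta\big)\ge h(Q\setminus X^*)-\frac{4(1+\Lambda)}m-2\eta.\tag{15}$$

*The term $\mathcal E_{\rm in}$.* On the diagonal, $\Pi(\zeta,\zeta,\tau)=p(\zeta)+\tau y$. By the chain rule,
$$\Gamma_j=\sum_{e\in W':\,j(e)=j}(\hat o_e-q_j)\,\partial_eF=\sum_{e\in W':\,j(e)=j}(o'_e-x_e)\,\partial_eF .$$
So $\mathcal E_{\rm in}$ is the expectation of $\langle g,o'-x\rangle_w$ over the tuple and the set drawn in step (c).

The scan in step (b) guarantees $|g_e|\le\kappa$. Projection does not increase the distance to $o'$. Telescoping $\|x-o'\|_w^2$ therefore gives, for a uniformly random round,
$$\mathbb E\,\mathcal E_{\rm in}\le\kappa M_0/\sqrt N.\tag{16}$$

*The term $\mathcal E_{\rm out}$.* Within a round, define, with expectations over the tuple only,
$$\Phi(y)=\mathbb E\Big[\frac\mu\tau\big(F(p(\zeta)+\tau y)-F(p(\zeta))\big)\Big],\qquad\Delta(y)=\frac{\Phi(y)-\Phi((1-\gamma)y)}\gamma,$$
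$$D_Z(y)=\mathbb E\big[\mu\big(F(p(\zeta)+\tau y+\mathbf 1_Z)-F(p(\zeta)+\tau y)\big)\big].$$
For the template of a recorded pair, the two terms involving $\eta$ cancel, and $\mathcal E_{\rm out}=D_Z(y)-\Delta(y)$.

Let $y^+$ be the vector after the next call of $\mathsf{BUNDLE}$. The function $\Phi$ is multilinear and $\partial_e\Phi=\varphi(e)$ for $e\notin U$ at the time of acceptance. Hence
$$\Phi(y^+)=\Phi(y)+\gamma\big(\mathrm{gain}-\Delta(y)\big).$$
Deleting elements from $W'$ cannot lower $\Phi$, by submodularity. Also, $\Phi$ starts at zero and never exceeds $\Lambda'$. So the average of $\mathrm{gain}-\Delta(y)$ over the $J$ steps is at most $\Lambda'/(\gamma J)$.

By submodularity and Lemma 6, $D_Z(y^+)\le\mathrm{gain}+\mathrm{err}$. Now add the bundle at rate $\tau\gamma$ to $p(\zeta)+\tau(1-\gamma)y$. This raises $F$ by at most $\tau\gamma\Lambda'$. By Lemma 1, it lowers $F(\cdot+\mathbf 1_Z)$ by at most a $\tau\gamma$ fraction. Therefore
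$$D_Z(y)\le D_Z((1-\gamma)y)\le D_Z(y^+)+O_{M,T}(\gamma).$$
It follows that every recorded pair satisfies
$$\mathcal E_{\rm out}\le\mathrm{gain}-\Delta(y)+\mathrm{err}+O_{M,T}(\gamma).$$

The right side does not involve $Z$, and it is determined before the pair is selected in step (c). Averaging over that selection gives
$$\mathbb E\,\mathcal E_{\rm out}\le\frac{\Lambda'}{\gamma J}+O_\Lambda(\eta)+O_{M,T}(\gamma).\tag{17}$$

*The value of the candidate.* Rounding a maximizer in the definition of $\mathrm{val}$ down to the grid of step (d) loses at most $\eta$. The added term $\eta t$ accounts for another $\eta$. By Lemma 2, the set produced in step (d) has expected value at least $\mathrm{val}-2\eta$.

Combine this with (1) and (15)–(17). With the constants chosen in the stated order, the candidate of the stage has expected value at least
$$\alpha\,\mathbb E\,h(Q\setminus X^*)-\epsilon/2 .$$

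*Averaging over stages.* Whenever an element belongs to $X^*$, it enters the next pool with conditional probability at least $1/2$. After that it never belongs to $X^*$ again. Each element thus lies in $X^*$ in at most two stages in expectation. For a uniformly random stage, Lemma 1 gives
$$\mathbb E\,h(Q\setminus X^*)\ge(1-2/I)h(Q).$$
Since $h(Q)\le1+\Lambda$, taking $I\ge4(1+\Lambda)/\epsilon$ proves claim 3. ∎
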